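\documentclass[hidelinks]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumerate,hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Cinit}{\mathcal{C}_{\mathrm{init}}}
\newcommand{\Cdyn}{\mathcal{C}_{\mathrm{dyn}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\herm}{\mathsf{H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{sublemma}{Sublemma}[section]
\theoremstyle{definition}
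\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{abstract}
We show that the discounted discrete-time LQR problem with unknown dynamics and
unknown cost matrices can be solved exactly by running three policies, when each
rollout reveals one state, one input and one cost-to-go, but no transition. For
every controllable system, the $Q$-functions of almost any three policies
determine the optimal gain, whereas two $Q$-functions are not enough in general.
With $n$ states, $m$ inputs and a random initial state that has a density,
$\frac32(n+m)(n+m+1)$ evaluations suffice with probability one, for every
discount factor. The existing guarantee for this oracle is $\eps$-optimality
after $\widetilde{\OO}(1/\eps)$ evaluations, for discount factors near one. Under
noisy dynamics, three policies give $\eps$-optimality with probability $1-\delta$
after $\OO(\log(1/\delta)/\eps)$ evaluations.
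\end{abstract}

\title[Three $Q$-functions suffice]{Policy Complexity of the Linear Quadratic
Regulator: Three $Q$-Functions Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

The Linear-Quadratic Regulator (LQR) is the standard test case for learning in
continuous control. When the model is known, one Riccati equation gives the
optimal feedback~\cite{LR}. When it is not, the difficulty depends on what a
rollout reveals. Observed transitions make the noise-free problem a matter of
linear algebra~\cite{vW}. This paper concerns the model-free setting, in which
transitions are hidden and the learner sees accumulated costs.

The finite-sample theory of this setting starts with Fazel et al.~\cite{Fazel},
who proved global convergence of policy gradient methods. Malik et
al.~\cite{Malik} reached an $\eps$-optimal policy with
$\widetilde{\OO}(1/\eps^2)$ one-point evaluations, or with
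$\widetilde{\OO}(1/\eps)$ two-point evaluations, in which two policies are run on
the same randomness. For two-point evaluations, an $\OO(\log(1/\eps))$ bound under
random initialization is given in~\cite{MSJ}, and high-probability bounds without
batching are given in~\cite{LiXie}.

Our starting point is the work of Neshaei Moghaddam, Olshevsky and
Gharesifard~\cite{NOG}. They perturb the input at one random time, observe the
state at that time, and record the cost-to-go. This yields an unbiased gradient
estimate and a $\widetilde{\OO}(1/\eps)$ bound without shared randomness, provided
the discount factor is close enough to one. Their later paper~\cite{NOG2}
dispenses with the initial stable policy, at the rate
$\widetilde{\OO}(1/\eps^2)$.

In all of these methods, the number of different policies that are run grows as
$\eps\to0$. The oracle of~\cite{NOG}, however, returns values of the $Q$-function
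of the current policy, and the gradient estimate keeps only a small part of this
function. One could interpolate the whole function and run policy iteration, as
Bradtke, Ydstie and Barto~\cite{BYB} do from transitions. By the quadratic
convergence of that iteration~\cite{Hewer}, this takes $\OO(\log\log(1/\eps))$
policies, but in general it does not terminate. We therefore ask:
\emph{how many policies must be run before their $Q$-functions determine the
optimal policy?}

Several works study what values reveal about a model. The value equivalence
principle~\cite{Grimm} describes the models that agree on given Bellman updates.
Closest to our question, Letcher et al.~\cite{Letcher} recover transition kernels
from the $Q$-values of known rewards. In a finite deterministic model one generic
reward is enough, because the value of the next state identifies that state. In
LQR, a value only confines the next state to an ellipsoid; this is the orthogonal
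ambiguity familiar from cost-driven representation learning~\cite{Tian}.
Moreover, we have a single cost, it is unknown, and only the policy can be varied.
Finally, Sontag~\cite{Sontag} showed that $2r+1$ generic experiments distinguish
whatever can be distinguished in an analytic model with $r$ parameters. That
principle suggests finite recovery, but it uses a new policy for each experiment
and provides no reconstruction method.

Our answer is that three policies suffice, in every dimension. They can be drawn
in advance from an arbitrarily small neighborhood of the initial policy. Their
$Q$-functions determine the optimal gain, the cost matrices, and the dynamics up to
a global sign (Theorem~\ref{thm:main}). In particular, three mini-batches of the
method of~\cite{NOG} already contain the exact solution
(Corollary~\ref{cor:batch}). For almost every problem, so do the first three
$Q$-functions of policy iteration (Proposition~\ref{prop:PI}). We also prove that
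two adaptively chosen $Q$-functions do not suffice, even with known costs, and
that our number of evaluations is optimal for almost sure recovery, up to a factor
of $9/2$, when there are no more inputs than states (Section~\ref{sec:lower}).

The reconstruction diagonalizes two quadratic forms simultaneously, as in
Jennrich's method for tensor decomposition~\cite{LRA}. The difficulty is that
value matrices are far from generic. With one input, they form an $n$-parameter
family in a space of dimension $n(n+1)/2$. We prove that this family is rich
enough for \emph{every} controllable system by computing its limits at the
boundary of stability. The boundary is used only in the proof, and the algorithm
need not approach it.

\section{Problem statement}

We first fix notation. The space of real symmetric $n\times n$ matrices is
$\Sym^n$. For a complex matrix, $X^\top$ is the plain transpose and $X^\herm$ is
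the conjugate transpose. We write $\|X\|$, $\|X\|_F$, $\sigma_{\min}(X)$ and
$\rho(X)$ for the operator norm, Frobenius norm, least singular value and spectral
radius. A \emph{sign matrix} is a diagonal matrix with diagonal entries $\pm1$. A
matrix $X\in\Sym^{n+m}$ has blocks $X_{xx}$, $X_{ux}$ and $X_{uu}$. ``Almost
every'' refers to Lebesgue measure.

The problem is
\[
 \min\ \E\sum_{t\ge0}\gamma^tc_t,\qquad
 c_t=x_t^\top Qx_t+u_t^\top Ru_t,\qquad x_{t+1}=Ax_t+Bu_t+z_t,
\]
with $x_t\in\R^n$, $u_t\in\R^m$, $Q,R\succ0$ and a known $\gamma\in(0,1)$. The
pair $(A,B)$ is controllable, and we leave out the trivial case $A=0$, in which
the optimal input is zero. A policy is a matrix $K$, acting by $u_t=-Kx_t$. We are
given a policy $K_0$ with $\rho(A-BK_0)<1$. As in~\cite{Malik,NOG}, the randomness
comes from a distribution $\D$ with mean zero and identity covariance, supported
in $\{\|v\|^2\le C_m\}$, in one of two ways.
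\begin{itemize}
 \item \textbf{Random initialization:} $x_0\sim\D$ and $z_t=0$. The expected cost
 is $\Cinit(K)$.
 \item \textbf{Noisy dynamics:} $x_0=0$ and the $z_t\sim\D$ are independent. The
 expected cost is $\Cdyn(K)=\frac{\gamma}{1-\gamma}\Cinit(K)$.
\end{itemize}
Both costs have the same minimizer $K^*$. We work with random initialization until
Appendix~\ref{app:noisy}.

It is convenient to set
\[
 G=\sqrt\gamma\,[A\ \ B],\qquad L=\diag(Q,R),\qquad
 J_K=\begin{bmatrix}I\\-K\end{bmatrix},\qquad F_K=GJ_K .
\]
Controllability implies that $G$ has rank $n$. The policies of finite cost form
the open set $\K=\{K:\rho(F_K)<1\}$. For $K\in\K$ we have $\Cinit(K)=\tr P_K$,
where
\begin{equation}\label{eq:lyap}
 P_K=Q+K^\top RK+F_K^\top P_KF_K .
\end{equation}
The cost of applying $u$ at the state $x$ and following $K$ afterwards is the
$Q$-function $\zeta^\top H_K\zeta$, where $\zeta=(x,u)$ and
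\begin{equation}\label{eq:H}
 H_K=L+G^\top P_KG,\qquad P_K=J_K^\top H_KJ_K .
\end{equation}

We use the oracle of~\cite{NOG}, with a fixed $\sigma>0$. An \emph{evaluation} of
$K$ draws a time $\hat t$ with $\PP\{\hat t=t\}=(1-\gamma)\gamma^t$ and a vector
$\eta\sim\mathcal N(0,I_m)$. It runs $K$ on fresh randomness, except that
$u_{\hat t}=-Kx_{\hat t}+\sigma\eta$. The learner receives
\[
 \hat t,\qquad \zeta=(x_{\hat t},u_{\hat t}),\qquad
 y=\sum_{t\ge\hat t}\gamma^{t-\hat t}c_t .
\]
Under random initialization, $y=\zeta^\top H_K\zeta$. Unless stated otherwise,
$A$, $B$, $Q$ and $R$ are all unknown. Statements about exact recovery treat
eigendecompositions and Riccati solutions as exact operations.

The argument has three steps. Lemma~\ref{lem:excite} obtains $H_K$ from
evaluations. Lemma~\ref{lem:invert} obtains the model from three matrices $H_K$,
under a nondegeneracy condition. Lemma~\ref{lem:boundary} and
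Proposition~\ref{prop:generic}, which are the core of the paper, show that this
condition holds for almost all policies.

\subsection{Regularity properties}
We collect the standard facts that we need. Write $P^*=P_{K^*}$ and
$H^*=H_{K^*}$.

\begin{lemma}[Dependence on the data; see~\cite{LR,Fazel}]\label{lem:standard}
A policy $K$ belongs to $\K$ if and only if~\eqref{eq:lyap} has a positive
definite solution, and $P_K$ is a rational function of $(K,G,L)$. The matrices
$P^*$ and $K^*=(H^*_{uu})^{-1}H^*_{ux}$ are real-analytic in $(G,Q,R)$ wherever
$Q,R\succ0$ and $\K\neq\emptyset$. They are unchanged when $G$ is replaced by
$-G$. For $K\in\K$,
\begin{equation}\label{eq:gap}
 P_K-P^*=\sum_{t\ge0}(F_K^t)^\top(K-K^*)^\top H^*_{uu}(K-K^*)F_K^t .
\end{equation}
\end{lemma}

A \emph{companion matrix} is one whose $j$th row is $e_{j+1}^\top$ for $j<n$. Its
eigenspace for an eigenvalue $\lambda$ is spanned by
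$v(\lambda)=(1,\lambda,\dots,\lambda^{n-1})^\top$. Heymann's lemma and the
controller canonical form give the following.

\begin{lemma}[Pole placement~\cite{Heymann}]\label{lem:heymann}
There are a basis of $\R^n$ and an affine map $p\mapsto K(p)$, defined on real
monic polynomials of degree $n$, such that in this basis $F_{K(p)}$ is the
companion matrix with characteristic polynomial $p$. In particular, $F_K$ is
invertible for almost every $K$.
\end{lemma}

Our main result can be summarized as follows; the precise version is
Theorem~\ref{thm:main}.

\begin{theorem}[Informal]
Draw three policies at random near $K_0$. With probability one, finitely many
evaluations of these policies determine $K^*$ exactly. If $\D$ has a density, then
\[
 \nu:=\tfrac12(n+m)(n+m+1)
\]
evaluations of each policy suffice.
\end{theorem}

\section{Inverting the $Q$-function}

Each evaluation is a linear equation for $H_K$. To measure how often this equation
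is new, define
\[
 q_K=\inf\big\{\PP\{\zeta^\top X\zeta\ne0\}:X\in\Sym^{n+m},\ X\ne0\big\}.
\]

\begin{lemma}\label{lem:excite}
We have $q_K>0$ for almost every $K$. If $\D$ has a density and $F_K$ is
invertible, then $q_K=1$. The number of evaluations needed for the matrices
$\zeta\zeta^\top$ to span $\Sym^{n+m}$ has mean at most $\nu/q_K$, and it equals
$\nu$ almost surely when $q_K=1$.
\end{lemma}

\begin{proof}
While the span is a proper subspace, some $X\neq0$ is orthogonal to it. The next
evaluation then enlarges the span with probability at least $q_K$, which proves
the last claim. The second claim holds because $\zeta$ has a density in that case.

For the first claim, fix $\bar x\ne0$ in the support of $\D$. Consider the
condition that
\begin{equation}\label{eq:krylov}
 F_K^t\bar x\,(F_K^t\bar x)^\top,\quad 0\le t<n(n+1)/2,\quad
 \text{is a basis of }\Sym^n .
\end{equation}
It says that a polynomial in $K$ is nonzero, so it holds almost everywhere if it
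holds once. Take $K=K(p)$, where $p$ has distinct real roots
$\lambda_1,\dots,\lambda_n$. The $j$th coordinate of $\bar x$ in the eigenbasis is
a nonzero multiple of $w_j^\top\bar x$, where $w_j$ is the coefficient vector of
$\prod_{k\ne j}(z-\lambda_k)$. The vectors $w_j$ span $\R^n$ as the roots vary, so
$w_j^\top\bar x$ is a nonzero polynomial in the roots. We can therefore make all
coordinates nonzero and all products $\lambda_j\lambda_k$, $j\le k$, distinct.
Then~\eqref{eq:krylov} follows from the Vandermonde determinant of these products.

Assume~\eqref{eq:krylov}, and suppose that $\zeta^\top X\zeta=0$ almost surely.
The form then vanishes at $(F_K^t\bar x,u)$ for all $t$ and $u$. Comparing powers
of $u$ and using~\eqref{eq:krylov} gives $X=0$. By Fatou's lemma,
$X\mapsto\PP\{\zeta^\top X\zeta\ne0\}$ is lower semicontinuous. It thus has a
positive minimum on the unit sphere.
\end{proof}

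Now consider $K_1,K_2,K_3\in\K$, and write $H_i=H_{K_i}$ and $P_i=P_{K_i}$.
By~\eqref{eq:H}, the matrices $H_i$ determine
\begin{equation}\label{eq:data}
 P=P_1,\quad D=P_2-P_1,\quad D'=P_3-P_1,\quad M=H_2-H_1,\quad M'=H_3-H_1 .
\end{equation}
Taking differences removes the unknown cost:
\begin{equation}\label{eq:congruence}
 M=G^\top DG,\qquad M'=G^\top D'G .
\end{equation}

Call a pair $(D,D')$ of symmetric matrices \emph{simple} if $D$ is invertible and
$D^{-1}D'$ has $n$ distinct complex eigenvalues. Eigenvectors for different
eigenvalues then satisfy $v^\top Dv'=0$. Since $D$ is invertible, they can be
scaled to form a matrix $V\in\CC^{n\times n}$ with
\begin{equation}\label{eq:V}
 V^\top DV=I,\qquad V^\top D'V=\Lambda,
\end{equation}
where $\Lambda$ is the diagonal matrix of eigenvalues. We let
\[
 \Alg=\{V\Theta V^{-1}:\Theta\text{ complex diagonal}\},
\]
which is the algebra of polynomials in $D^{-1}D'$. Algorithm~\ref{alg:main}
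diagonalizes both sides of~\eqref{eq:congruence}, and then uses the absence of a
cross term in the stage cost to fix the remaining signs.

\begin{algorithm}
\caption{LQR from three $Q$-functions}\label{alg:main}
\begin{algorithmic}[1]
\State Given policies $K_1,K_2,K_3$
\For{$i\in\{1,2,3\}$}
 \State Evaluate $K_i$ until the matrices $\zeta\zeta^\top$ span $\Sym^{n+m}$
 \State Solve the linear equations $y=\zeta^\top H_i\zeta$, and set
 $P_i\gets J_{K_i}^\top H_iJ_{K_i}$
\EndFor
\State Form the matrices~\eqref{eq:data}, and find $V,\Lambda$ as in~\eqref{eq:V}
\State Find $W\in\CC^{(n+m)\times n}$, with columns in $\range M$, such that
$W^\top MW=I$ and $W^\top M'W=\Lambda$
\State $Y\gets W^\top M$; for a sign matrix $S$, let $G_S=VSY$ and
$L_S=H_1-G_S^\top PG_S$
\State Select a sign matrix $S$ with $(L_S)_{ux}=0$ \label{line:sign}
\State \Return the optimal gain of the model $(G_S,L_S)$
\end{algorithmic}
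\end{algorithm}

We analyze the algorithm under the following conditions on $(P,D,D')$.
\begin{enumerate}
 \item[(C1)] The pair $(D,D')$ is simple, and $\pm I$ are the only $T\in\Alg$ with
 $T^2=I$ and $B^\top(T^\top PT-P)A=0$.
 \item[(C2)] The pair $(D,D')$ is simple, and every $T\in\Alg$ with
 $B^\top(T^\top P-PT)=0$ is scalar.
 \item[(C3)] Every complex $T$ with $T^\top X=XT$ for all $X\in\{P,D,D'\}$ is
 scalar.
\end{enumerate}
The first gives correctness. The other two replace the search over signs by a
linear system.

\begin{lemma}\label{lem:invert}
Suppose $(D,D')$ is simple. Then $W$ exists, and $G=G_{S_*}$ for a sign matrix
$S_*$. Write $Y=[Y_x\ \ Y_u]$ and $\Pi=V^\top PV$.
\begin{enumerate}[(a)]
 \item Under \textup{(C1)}, the sign matrices with $(L_S)_{ux}=0$ are exactly
 $\pm S_*$.
 \item If $A$ is invertible, then \textup{(C2)} implies \textup{(C1)}, and under
 \textup{(C2)} the diagonal solutions of the linear system
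 $Y_u^\top S\Pi=(H_1)_{ux}Y_x^{-1}S$ are the multiples of $S_*$.
 \item Under \textup{(C3)}, the diagonal solutions of the linear system
 $S\Pi=W^\top(H_1-L)WS$ are the multiples of $S_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\range M=\range G^\top$, and $G$ maps this space bijectively onto
$\CC^n$. The restrictions of $M$ and $M'$ to it are therefore congruent to
$(D,D')$, so $W$ is obtained in the same way as $V$. Put $S_*=V^{-1}GW$.
By~\eqref{eq:congruence} and~\eqref{eq:V}, we have $S_*^\top S_*=I$ and
$S_*^\top\Lambda S_*=\Lambda$. Thus $S_*$ commutes with $\Lambda$, whose diagonal
entries are distinct, and so $S_*$ is a sign matrix. Moreover,
\[
 Y\overset{\mathrm{(i)}}{=}(GW)^\top DG=S_*V^\top DG
 \overset{\mathrm{(ii)}}{=}S_*V^{-1}G,
\]
where (i) uses~\eqref{eq:congruence} and (ii) uses~\eqref{eq:V}. Hence
$G=G_{S_*}$.

Write an arbitrary diagonal matrix as $S=S_*\Theta$, and let $T=V\Theta V^{-1}$.
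Then $G_S=TG$ and
\[
 L_S=L-G^\top(T^\top PT-P)G .
\]
Sign matrices correspond to $T^2=I$, which proves (a).

Let $A$ be invertible. If $T^2=I$, multiplying the equation in (C1) on the right
by $A^{-1}T$ gives the equation in (C2). Next, $Y_x$ is invertible and
$(H_1)_{ux}=Y_u^\top S_*\Pi S_*Y_x$. The system in (b) therefore reads
$Y_u^\top S_*(\Theta\Pi-\Pi\Theta)=0$, which is $B^\top(T^\top P-PT)=0$. This
proves (b).

Finally, $W^\top(H_1-L)W=S_*\Pi S_*$. The system in (c) reads
$\Theta\Pi=\Pi\Theta$, which is $T^\top P=PT$. Every $T\in\Alg$ also satisfies
$T^\top D=DT$ and $T^\top D'=D'T$, so (c) follows.
\end{proof}

To verify the conditions, we need value matrices that can be computed explicitly.
Let $\mathcal X$ be the set of all limits $\lim_{s\downarrow0}sP_{K_s}$ with
$K_s\in\K$. The next lemma shows that $\mathcal X$ contains two large families
that do not depend on $Q$ or $R$.

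\begin{lemma}\label{lem:boundary}
In the basis of Lemma~\ref{lem:heymann}, the following hold.
\begin{enumerate}[(a)]
 \item $ww^\top\in\mathcal X$ for all $w$ in a nonempty open set
 $\mathcal W\subset\R^n$.
 \item $\Sigma^{-1}\in\mathcal X$ for every positive definite Toeplitz matrix
 $\Sigma\in\Sym^n$.
 \item For every $P\succ0$, there is a positive definite Toeplitz matrix $\Sigma$
 such that $(P,\Sigma^{-1})$ is simple.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p$ be a real monic polynomial with distinct roots
$\lambda_1,\dots,\lambda_n$ in the closed unit disc, and let
$\Phi=[v(\lambda_1)\cdots v(\lambda_n)]$. Take weights $c_j$ that agree at
conjugate roots, with $c_j>0$ if $|\lambda_j|=1$ and $c_j=0$ otherwise. We claim
that
\begin{equation}\label{eq:limit}
 \Phi^{-\herm}\diag(c_1,\dots,c_n)\Phi^{-1}\in\mathcal X .
\end{equation}
Write $Q_K=Q+K^\top RK$. Keep the interior roots fixed, and move each root on the
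circle to
\[
 \lambda_j(s)=\lambda_j\sqrt{1-s\beta_j},\qquad
 \beta_j=v(\lambda_j)^\herm Q_{K(p)}v(\lambda_j)/c_j>0 .
\]
For small $s>0$, the resulting polynomial $p_s$ is real, and $K_s=K(p_s)$ lies in
$\K$ and tends to $K(p)$. With $v_j=v(\lambda_j(s))$, equation~\eqref{eq:lyap}
gives
\[
 s\,v_j^\herm P_{K_s}v_k
 =\frac{s\,v_j^\herm Q_{K_s}v_k}{1-\overline{\lambda_j(s)}\lambda_k(s)} .
\]
The denominator has a nonzero limit unless $j=k$ and $|\lambda_j|=1$. In that case
it equals $s\beta_j$, and the quotient tends to $c_j$. This
proves~\eqref{eq:limit}.

For (a), take $p(z)=(z-1)q(z)$, where $q$ is real and monic with distinct roots in
the open disc. Let $w$ be the coefficient vector of $q$. Since
$w^\top v(\lambda)=q(\lambda)$, the row of $\Phi^{-1}$ that belongs to the root
$1$ is $w^\top/q(1)$. Thus~\eqref{eq:limit} gives all positive multiples of
$ww^\top$. The positive multiples of these vectors $w$ form an open set.

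For (b), we use Carath\'eodory's decomposition of a Toeplitz matrix~\cite{GS}, and
include the short argument. Write $\Sigma=ZZ^\top$ with $Z$ square. By the
Toeplitz property, the first $n-1$ rows of $Z$ have the same Gram matrix as the
last $n-1$ rows. Hence right multiplication by some orthogonal $U$ sends row $j$
to row $j+1$ for all $j<n$. Then $F=ZUZ^{-1}$ is a companion matrix with
$F\Sigma F^\top=\Sigma$. It is diagonalizable with one-dimensional eigenspaces, so
its eigenvalues are distinct, and they lie on the unit circle. The identity
$F\Sigma F^\top=\Sigma$ says that the $(j,k)$ entry of
$\Phi^{-1}\Sigma\Phi^{-\herm}$ is unchanged when multiplied by
$\lambda_j\bar\lambda_k$. This matrix is therefore diagonal. Its diagonal entries
are positive, and they agree at conjugate roots because $\Sigma$ is real. So
$\Sigma^{-1}$ has the form~\eqref{eq:limit}.

For (c), we use the separation of eigenvalues of kernel matrices in the flat
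limit~\cite{BU}. Let $(\Sigma_h)_{jk}=\int_{-1}^1\cos(h(j-k)t)\,dt$. For
$a\in\R^n$, define $d_0,\dots,d_{n-1}$ by $\sum_ja_jz^{j-1}=\sum_kd_k(z-1)^k$.
Then, as $h\downarrow0$,
\[
 a^\top\Sigma_ha
 =\int_{-1}^1\Big|\sum_kh^kd_k\Big(\frac{e^{iht}-1}{h}\Big)^k\Big|^2dt
 \asymp\sum_kh^{2k}d_k^2
\]
uniformly in $a$, because the limiting functions $(it)^k$ are linearly
independent. Also $a^\top P^{-1}a\asymp\sum_kd_k^2$. By the Courant--Fischer
theorem, the eigenvalues of $P\Sigma_h$ have orders $1,h^2,\dots,h^{2n-2}$. They
are distinct for small $h$.
\end{proof}

We can now state the main result precisely.

\begin{theorem}\label{thm:main}
Let $(A,B)$ be controllable with $A\neq0$, and let $\gamma\in(0,1)$.
\begin{enumerate}[(a)]
 \item Draw $(K_1,K_2,K_3)$ from any distribution on $\K^3$ that has a density.
 With probability one, Algorithm~\ref{alg:main} stops, finds $G_S=\pm G$ and
 $L_S=L$, and returns $K^*$. If $\D$ has a density, it uses exactly $3\nu$
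 evaluations. If $A$ is invertible, line~\ref{line:sign} amounts to solving one
 linear system in $n$ unknowns.
 \item Suppose that $Q$ and $R$ are known. Take $K_1=K_0$, and draw $K_2,K_3$
 independently and uniformly from
 \begin{equation}\label{eq:safe}
  \{K:\|K-K_0\|<1,\ J_K^\top(H_1-L)J_K\prec P_1\}.
 \end{equation}
 These policies have finite cost. With probability one, $H_1,H_2,H_3$ determine
 $K^*$, and the signs are found by solving one linear system. If $\D$ has a
 density and $A-BK_0$ is invertible, this takes exactly $3\nu$ evaluations.
\end{enumerate}
\end{theorem}

Two remarks precede the proof.

\begin{remark}[Prior knowledge]
Part (a) needs only some ball of finite-cost policies around $K_0$. A radius of
this kind also enters the step size of~\cite{NOG}. If the ball is small, all three
policies are stable. Part (b) needs no problem-dependent constant. Neither part
requires $\gamma$ to be near one. The proof also covers $\gamma=1$, if $\hat t$ is
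drawn from any distribution with full support.
\end{remark}

\begin{remark}[Conditioning]\label{rem:cond}
The reconstruction can be badly conditioned when $n/m$ is large.
By~\eqref{eq:lyap}, the matrix $D-F_{K_2}^\top DF_{K_2}$ has rank at most $2m$.
Iterating shows that $\sigma_{\min}(D)\le\|F_{K_2}^k\|^2\|D\|$ whenever $2mk<n$.
Appendix~\ref{app:noisy} shows that, under noise, a fourth policy confines this
effect to a lower-order term.
\end{remark}

The theorem rests on the following proposition.

\begin{proposition}\label{prop:generic}
Conditions \textup{(C1)} and \textup{(C2)} hold for almost every
$(K_1,K_2,K_3)\in\K^3$. For every $K_1\in\K$ and almost every $(K_2,K_3)\in\K^2$,
the pair $(D,D')$ is simple and \textup{(C3)} holds.
\end{proposition}

\begin{proof}
We first reduce each claim to finding one example.

\begin{sublemma}\label{sub:poly}
Consider simplicity, or one of \textup{(C1)--(C3)}, as a property of
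$(P,D,D',A,B)$. If it holds at a point, there is a real polynomial $f$, nonzero at
that point, such that it holds wherever $f\ne0$.
\end{sublemma}

\emph{Proof of Sublemma~\ref{sub:poly}.}
Simplicity says that $\det D$ and the discriminant of $C=D^{-1}D'$ are nonzero.
Condition (C3) says that a linear map has rank $n^2-1$, so it is certified by a
minor. The same applies to (C2), after writing $T=\sum_{j<n}a_jC^j$. For (C1), let
$\mu_1,\dots,\mu_n$ be the eigenvalues of $C$. The involutions in $\Alg$ are
\[
 T=\sum_j\pm\prod_{k\ne j}\frac{C-\mu_kI}{\mu_j-\mu_k}.
\]
Choose a real matrix $\Xi$ such that
$\prod_{T\neq\pm I}\tr\big(\Xi B^\top(T^\top PT-P)A\big)$ is nonzero at the given
point. This product is symmetric in the $\mu_j$. Multiplying it by powers of the
discriminant and of $\det D$ therefore gives the required polynomial.
\hfill$\diamond$

Consequently, each property is open. Since $P_K$ is rational in $K$, a property
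that holds for one choice of the free policies holds for almost every choice. Each
property is also unchanged when $P$, $D$ and $D'$ are multiplied by nonzero
scalars.

For fixed $K_1$, every element of $\mathcal X$ is a limit of matrices
$s(P_{K_s}-P_1)$. For the second claim, it thus suffices to find examples with
$D,D'\in\mathcal X$. For the first claim we may also take $P\in\mathcal X$: first
replace $P$ by a nearby $sP_{K_1}$, and then approximate $D$ and $D'$ with this
$K_1$ fixed. The properties do not depend on the basis of $\R^n$, so we use that of
Lemma~\ref{lem:heymann}.

\emph{Condition (C2).} By Lemma~\ref{lem:boundary}(b,c), there is a simple pair
$(I,\Sigma^{-1})$ with both entries in $\mathcal X$. For any simple pair,
\begin{equation}\label{eq:rankone}
 \text{(C2) holds for $P=ww^\top$ if $B^\top w\ne0$ and $w^\top V$ has no zero
 entry.}
\end{equation}
Indeed, $B^\top T^\top ww^\top=B^\top ww^\top T$ makes $w^\top T$ a multiple of
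$w^\top$. Then $w^\top V\Theta$ is a multiple of $w^\top V$, so $\Theta$ is
scalar. Almost every $w\in\mathcal W$ meets the requirements
of~\eqref{eq:rankone}.

\emph{Condition (C1).} We use the same pair, except when $n=2$ and both $A$ and
$B$ have rank one. In that case we use $(I,w'w'^\top)$ with $w'\in\mathcal W$. We
choose $w'$ so that the reflection along $w'$ does not carry $\range B$ to
$\range A$, which excludes at most two directions. In both cases the involutions
in $\Alg$ are real.

Let $T\ne\pm I$ be one of them. Suppose that $B^\top(T^\top PT-P)A=0$ for every
$P=ww^\top$. This means that
\[
 (w^\top Ta)(w^\top Tb)=(w^\top a)(w^\top b)
\]
identically in $w$, for all $(a,b)\in\range A\times\range B$. If $a$ and $Tb$ are
linearly independent, unique factorization and $T^2=I$ force
$(Ta,Tb)=\pm(a,b)$. Such pairs $(a,b)$ are either absent or dense.

If they are dense, then $\range A\times\range B$ is the union of the two subspaces
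given by the two signs, so it equals one of them. Since
$\range A+\range B=\R^n$, we get $T=\pm I$, a contradiction. If they are absent,
then $\range A$ and $T\range B$ are the same line; here we use $A\ne0$. Then
$n\le2$. For $n=1$ there is no $T\neq\pm I$, and for $n=2$ we have excluded this
case.

Hence, for each of the finitely many involutions $T\neq\pm I$, the equation in
(C1) fails for almost every $w$. Some $P=ww^\top$ with $w\in\mathcal W$ therefore
satisfies (C1).

\emph{The second claim.} The pair $(I,\Sigma^{-1})$ above is an example for
simplicity. For (C3), use Lemma~\ref{lem:boundary}(c) to choose a new $\Sigma$
such that $(P_1,\Sigma^{-1})$ is simple. Take $D=\Sigma^{-1}$ and $D'=ww^\top$,
where $w\in\mathcal W$ is orthogonal to no eigenvector of $P_1^{-1}D$. A matrix
$T$ as in (C3) commutes with $P_1^{-1}D$, so it is diagonal in that eigenbasis. It
also has $w^\top$ as a left eigenvector, so it is scalar.
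\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), Lemmas~\ref{lem:heymann} and~\ref{lem:excite} show that the $H_i$ are
found with the stated number of evaluations. Proposition~\ref{prop:generic} and
Lemma~\ref{lem:invert}(a,b) give $G_S=\pm G$ and $L_S=L$. Both signs lead to
$K^*$, by Lemma~\ref{lem:standard}.

For (b), the matrix inequality in~\eqref{eq:safe} reads
$F_K^\top P_1F_K\prec P_1$. It holds at $K_0$ by~\eqref{eq:lyap}, and it implies
$\rho(F_K)<1$. Thus~\eqref{eq:safe} is a nonempty bounded open subset of $\K$. Now
apply the second claim of Proposition~\ref{prop:generic},
Lemma~\ref{lem:invert}(c) and Lemma~\ref{lem:excite}.
\end{proof}

We next show that existing methods collect the required data on their own. The
mini-batch method of~\cite[Appendix~A]{NOG} makes $N_s$ evaluations of $K_t$, with
observed states $x^{(i)}$, and sets
\[
 K_{t+1}=K_t+\frac{\alpha}{N_s\sigma(1-\gamma)}
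 \sum_{i=1}^{N_s}y^{(i)}\eta^{(i)}x^{(i)\top}.
\]

\begin{corollary}\label{cor:batch}
Suppose that $\D$ has a density, $A-BK_0$ is invertible, $\alpha>0$ and
$N_s\ge\nu$. Almost surely on the event that $K_1,K_2,K_3$ have finite cost, the
three batches collected at these iterates determine $K^*$.
\end{corollary}

\begin{proof}
Suppose $K_t\in\K$ and $F_{K_t}$ is invertible. The observed states are then
almost surely nonzero and span $\R^n$. Given these states, the sum in the update
is a polynomial map of the Gaussian vectors $\eta^{(i)}$. Its derivative at zero
is
$(\dot\eta^{(i)})\mapsto\sum_i(x^{(i)\top}P_{K_t}x^{(i)})\dot\eta^{(i)}x^{(i)\top}$,
which is onto. The map is therefore a submersion almost everywhere, and $K_{t+1}$
has a conditional density. In particular, $F_{K_{t+1}}$ is almost surely
invertible. By induction, $(K_1,K_2,K_3)$ avoids any given null set of $\K^3$, and
the proof of Theorem~\ref{thm:main}(a) applies.
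\end{proof}

Policy iteration sets $K_{i+1}=(H_i)_{uu}^{-1}(H_i)_{ux}$. Its iterates have no
joint density, so it needs a separate argument.

\begin{proposition}\label{prop:PI}
For almost every $(A,B,Q,R,K_1)$ with $K_1\in\K$, Algorithm~\ref{alg:main} returns
$K^*$ from the first three $Q$-functions $H_1,H_2,H_3$ of policy iteration.
\end{proposition}

\begin{proof}
Absorb $\sqrt\gamma$ into $A$ and $B$. The iterates remain in $\K$~\cite{Hewer}
and are rational in the data. By Sublemma~\ref{sub:poly} and
Lemma~\ref{lem:invert}(b), it suffices to verify (C2) at one point where these
rational functions are defined. At that point $Q$ may be any symmetric matrix.

Put $R_i=R+B^\top P_iB$ and $\Delta_i=K_i-K_{i+1}$. The update is equivalent to
$RK_{i+1}=B^\top P_iF_{K_{i+1}}$. Together with~\eqref{eq:lyap}, it gives
\begin{equation}\label{eq:PI}
 \begin{aligned}
 P_i-P_{i+1}&=F_{K_{i+1}}^\top(P_i-P_{i+1})F_{K_{i+1}}+\Delta_i^\top R_i\Delta_i,\\
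 R_2\Delta_2&=B^\top(P_1-P_2)F_{K_2}.
 \end{aligned}
\end{equation}
Let $F=\diag(f_j)$ with distinct $f_j\in(0,1)$. The matrix $C=[1/(1-f_jf_k)]$ is
positive definite and solves $C=FCF+\mathbf 1\mathbf 1^\top$. Let
$\Theta=\diag(1,h,\dots,h^{n-1})$. By the Courant--Fischer theorem,
$(C,\Theta C\Theta)$ is simple for small $h>0$. Fix such an $h$, set
$B=(FC)^{-1}\Theta\mathbf 1e_1^\top$, and choose $w$ as in~\eqref{eq:rankone} for
this pair. For large $r$, define
\[
 R=r^2I,\quad K_2=r^{-2}B^\top ww^\top F,\quad A=F+BK_2,\quad
 K_1=K_2+r^{-1}e_1\mathbf 1^\top .
\]
Choose $Q$ so that $P_1=ww^\top$ solves~\eqref{eq:lyap}. Then $K_2$ is the update
of $K_1$. As $r\to\infty$, equations~\eqref{eq:PI} give successively
\[
 P_1-P_2\to C,\qquad \Delta_2=\OO(r^{-2}),\qquad r^2(P_2-P_3)\to\Theta C\Theta .
\]
By openness, $(P_1,P_1-P_2,P_2-P_3)$ satisfies (C2) for large $r$. So does
$(P,D,D')$, because $D^{-1}D'=I+(P_1-P_2)^{-1}(P_2-P_3)$.
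\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section the learner knows $Q$, $R$, $\D$ and $K_0$. It chooses policies by
Borel rules, using its past observations and a random seed. It \emph{succeeds} if
it queries only policies of finite cost and returns $K^*$. We first count
evaluations.

\begin{theorem}\label{thm:evals}
Let $\D$ have a density, and consider a learner that makes
$N<\nu_0:=\frac12n(n+1)+nm$ evaluations. Let $\mathcal B$ be the event that some
evaluation has both $\hat t\ge1$ and $\det F_K=0$. For almost every $(A,B)$
stabilized by $K_0$, the probability of success outside $\mathcal B$ is zero. In
particular, the learner fails with probability at least $(1-\gamma)^N$. It fails
almost surely if its policies have conditional densities.
\end{theorem}

Since $\nu=\nu_0+\frac12m(m+1)$, we have $3\nu\le\frac92\nu_0$ whenever $m\le n$.

\begin{proof}
We begin with a general fact about adaptive queries.

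\begin{sublemma}\label{sub:null}
Let $g$ be a smooth function on an open subset of a Euclidean space. At an unknown
point, a deterministic learner observes the values of $N$ adaptively chosen smooth
functions $f_1,\dots,f_N$, each defined on an open subset, and then guesses $g$.
Any Borel set of points at which the guess is correct and $df_1,\dots,df_N,dg$ are
linearly independent is null.
\end{sublemma}

\emph{Proof of Sublemma~\ref{sub:null}.}
For $N=0$ the guess is a constant $c$, and $\{g=c,\ dg\ne0\}$ is null. For $N>0$
the function $f_1$ is fixed. Cover $\{df_1\ne0\}$ by countably many charts in
which $f_1$ is a coordinate. On each slice where $f_1$ is constant, the learner
has $N-1$ queries left, and the remaining differentials are still independent at
the points of the set. The claim follows by induction and Fubini's theorem.
\hfill$\diamond$

The matrices $G$ with $\rho(A-BK_0)<1$ form a connected open set. On it, $K^*$ is
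analytic. It is not constant, since it vanishes for $B=0$ but not when $A$ and $B$
are small nonzero multiples of $e_1e_1^\top$. Hence some entry $g$ of $K^*$ has
$dg\neq0$ almost everywhere. Fix a point $G$ of rank $n$ with $dg\ne0$.

For fixed $K\in\K$, differentiating~\eqref{eq:H} in a direction $\dot G$ gives
\[
 \dot H=\dot G^\top P_KG+G^\top P_K\dot G+G^\top\dot PG,\qquad
 \dot P=J_K^\top\dot HJ_K .
\]
If $\dot H=0$, then $G^\top P_K\dot G$ is skew-symmetric. It follows that $\dot G$
vanishes on $\ker G$, and that $P_K\dot G=\Omega G$ with $\Omega$ skew-symmetric.
So $G\mapsto H_K$ has rank at least $n(n+m)-\frac12n(n-1)=\nu_0$.

Consider a reference experiment in which every observed state is an independent
standard Gaussian vector, and $y=\zeta^\top H_K\zeta$ as before. Regard the $j$th
answer as a function $f_j$ of $G$, with $K$ and $\zeta$ frozen. The common kernel
of $dg,df_1,\dots,df_{j-1}$ has codimension at most $j<\nu_0$. It therefore
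contains a direction with $\dot H\ne0$ for the $j$th policy. In that direction
$df_j=\zeta^\top\dot H\zeta$, which is almost surely nonzero. Thus all the
differentials are almost surely independent on the event of success. Apply
Sublemma~\ref{sub:null} with all randomness fixed, and then Fubini's theorem. For
almost every $G$, success has probability zero in the reference experiment.

In the true experiment, the observed state has a conditional density whenever
$\hat t=0$ or $F_K$ is invertible. Outside $\mathcal B$, the law of the
observations is therefore absolutely continuous with respect to the reference law.
This proves the first claim. The other two follow because $\mathcal B$ requires a
nonzero time $\hat t$ and a policy in a null set.
\end{proof}

We now count policies. The obstruction is the following symmetry, which is
immediate from~\eqref{eq:lyap}, \eqref{eq:H} and Lemma~\ref{lem:standard}.

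\begin{lemma}\label{lem:twin}
Let $K\in\K$, and let $T$ be real with $T^\top P_KT=P_K$. Then $K$ has finite cost
for the system $TG$, with the same $P_K$ and $H_K$.
\end{lemma}

Two positive definite matrices are simultaneously diagonalizable by a real
congruence. Hence, for $n\ge2$, two $Q$-functions never determine $G$ up to sign.
They might still determine $K^*$, if the second policy is chosen well after seeing
the first $Q$-function. The next theorem rules this out, so the number of policies
in Theorem~\ref{thm:main}(b) is optimal.

\begin{theorem}\label{thm:two}
Let $n=m=2$. For every $\gamma$, there are $Q$, $R$ and $K_0$ with the following
property. No learner that chooses two policies and receives their exact
$Q$-functions succeeds almost surely on every controllable system for which
$A-BK_0$ is stable and invertible.
\end{theorem}

\begin{proof}
Let $s=\gamma/9$ and $E=e_2e_1^\top$, and take
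\[
 K_0=R=I,\qquad Q=I-2s(E-I)^\top(E-I).
\]
Since $\|E-I\|<2$, we have $Q\succ0$. Note that $Q_{12}=2s\ne0$. Suppose that a
learner succeeds almost surely on every system in the statement.

\emph{The first policy.} Every $K\ne I$ has infinite cost for some system
$A=B+\frac12I$ with $B$ rational and invertible: choose $B$ so that $\tr B(I-K)$
is large. These systems form a countable family, and they have
$A-BK_0=\frac12I$. Hence the first policy is almost surely $K_0$.

\emph{A family with a common first answer.} For orthogonal $U$, let $B=U/3$ and
$A=BE$. Then $A-BK_0=U(E-I)/3$ is stable and invertible. By the choice of $Q$, we
have $P_{K_0}=2I$, so $H_{K_0}$ does not depend on $U$. By Fubini's theorem, we
can fix a seed for which the learner starts with $K_0$ and succeeds for
Haar-almost every $U$. Its second policy $K$ is the same for all $U$.

With $\Psi=sU^\top P^*U$, the Riccati equation for this family gives
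\begin{equation}\label{eq:family}
 K^*=\big(I-(I+\Psi)^{-1}\big)E,\qquad P^*=Q+k\,e_1e_1^\top,\qquad k:=K^*_{21}.
\end{equation}
Let $T$ be an orthogonal reflection, and suppose that $U$ and $TU$ have the same
$K^*$. By~\eqref{eq:family}, they have the same $P^*$ and the same vector
$(I+\Psi)^{-1}e_2$. The difference of their matrices $\Psi$ is then symmetric,
traceless and singular, so it is zero. Therefore $T$ commutes with $P^*$.

\emph{The second policy.} The policy $K$ has finite cost on an arc of rotations
$U_\phi$, and there $P_K$ is a rational function of $e^{i\phi}$. Suppose first
that $P_K$ is scalar on the whole arc, and take $T=\diag(1,-1)$. By
Lemma~\ref{lem:twin}, the systems $U_\phi$ and $TU_\phi$ give the same answers.
For almost every $\phi$ the learner succeeds on both, so $T$ commutes with $P^*$.
This contradicts $Q_{12}\ne0$.

Otherwise, shrink the arc so that $P_K$ is never scalar. Let $T_\phi$ be a
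reflection that commutes with $P_K$ and depends analytically on $\phi$. Again
$U_\phi$ and $T_\phi U_\phi$ give the same answers. The system $T_\phi U_\phi$
determines $P_K$, hence $T_\phi$ and $U_\phi$ up to sign. So the analytic map
$\phi\mapsto T_\phi U_\phi$ is not constant, and preimages of null sets are null.
For almost every $\phi$, the learner thus succeeds on both systems. Then $T_\phi$
commutes with $P^*$, and hence so does $P_K$:
\[
 (P_K)_{12}\,(Q_{11}+k-Q_{22})=Q_{12}\big((P_K)_{11}-(P_K)_{22}\big).
\]
As $P_K$ is not scalar, this forces $(P_K)_{12}\ne0$. Therefore $k$ agrees with a
rational function of $e^{i\phi}$ almost everywhere on the arc.

\emph{The optimal gain is not rational.} Put $C=I+sQ$. By~\eqref{eq:family},
$1-k=(Ue_2)^\top(C+sk\,e_1e_1^\top)^{-1}Ue_2$, that is,
\begin{multline}\label{eq:quadratic}
 (1-k)(\det C+sC_{22}k)\\
 =C_{22}\sin^2\phi+2C_{12}\sin\phi\cos\phi+(C_{11}+sk)\cos^2\phi .
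\end{multline}
This has the form $k^2+a(\phi)k+b(\phi)=0$, where $a$ and $b$ are real
trigonometric polynomials of degree exactly two. A root that is rational in
$e^{i\phi}$ has no pole in $\CC\setminus\{0\}$. Being real on an arc, it is a real
trigonometric polynomial, and so is the other root. The degrees of the two roots
add up to two, and their sum has degree two. Hence one root is constant. But no
constant satisfies~\eqref{eq:quadratic}, because the term
$2C_{12}\sin\phi\cos\phi$ is odd in $\phi$ and $C_{12}\ne0$. This contradiction
completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:two} also applies to a learner that makes a fixed number of
evaluations of two policies. With positive probability all its times $\hat t$ are
zero, and on that event the evaluations can be simulated from the two
$Q$-functions. The theorem concerns almost sure recovery. It does not exclude
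two-policy methods that use the distribution of the observed states and accept a
small failure probability.
\end{remark}

\section{Summary and discussion}

For every controllable system, three generic $Q$-functions determine the optimal
gain, while two do not suffice in general. Under random initialization, the oracle
of~\cite{NOG} therefore allows exact recovery, with a number of evaluations that
does not depend on the accuracy. Although this oracle shows no transitions, three
policies reveal the entire model up to a sign.

Some questions remain. When the costs are unknown, we do not know whether the
first policy can always be $K_0$ itself. When in addition $A$ is singular, our
sign selection is an exhaustive search. Finally, in view of
Remark~\ref{rem:cond}, it is open whether a constant number of policies can
achieve a noisy sample complexity that is polynomial in the dimension in all of
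its terms.

\appendix
\section{Extension to noisy dynamics}\label{app:noisy}

Under noisy dynamics, the matrices $H_i$ can only be estimated. Define
\[
 \xi(K)=\frac{2mC_m}{\sigma^2\gamma(1-\gamma)}
 \left(\sigma^4\|(H_K)_{uu}\|^2(m+2)(m+4)
 +\frac{C_m^2\|P_K\|^2}{(1-\sqrt\gamma)^4}\right).
\]

\begin{theorem}\label{thm:noisy}
Let $\gamma\in(0,1)$. For almost every $(K_1,K_2,K_3)\in\K^3$, there is a constant
$\kappa$, depending on the problem and on these policies, such that the following
hold for all $\delta\le\frac14$ and $\eps\le1/\kappa$.
\begin{enumerate}[(a)]
 \item With $\lceil\kappa\log(1/\delta)/\eps\rceil$ evaluations of each policy,
 one finds $\hat K$ with $\Cdyn(\hat K)-\Cdyn(K^*)\le\eps$, with probability at
 least $1-\delta$.
 \item The same accuracy is reached with probability at least $1-2\delta$ by
 $\lceil\kappa\log(1/\delta)/\sqrt\eps\rceil$ evaluations of each policy, followed
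 by
 \[
  \left\lceil c_0\,\frac{\Cdyn(K^*)\,\xi(K^*)}{\sigma_{\min}(Q)\sigma_{\min}(R)}\,
  \frac{\log(1/\delta)}{\eps}\right\rceil
 \]
 evaluations of a fourth policy. Here $c_0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
We estimate expectations by the geometric median of means~\cite{Minsker}. There is
an absolute constant $c$ for which this estimator has the following guarantee.
Given $N\ge c\log(1/\delta)$ independent copies of a random vector $X$, its
squared error is at most $c\,\E\|X\|^2\log(1/\delta)/N$, with probability at least
$1-\delta$. Constants in $\OO(\cdot)$ below may depend on the problem and the three
policies, but not on $\kappa$, $\eps$ or $\delta$.

\emph{Estimating $H_K$.} Write $x=x_{\hat t}$. The trajectory from time $\hat t$
on is the sum of the responses to $x$, to $\sigma\eta$ and to the later
disturbances. Consequently,
\begin{gather}
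 \E[y\mid\hat t,\zeta]=\zeta^\top H_K\zeta+\tfrac{\gamma}{1-\gamma}\tr P_K,
 \label{eq:mean}\\
 \sqrt y\le\|P_K\|^{1/2}\Big(\|x\|+\sqrt{C_m}\sum_{j\ge1}\gamma^{j/2}\Big)
 +\sigma\|(H_K)_{uu}\|^{1/2}\|\eta\|, \label{eq:mink}
\end{gather}
where~\eqref{eq:mink} is Minkowski's inequality. We regress $y$ on
$(\zeta\zeta^\top,1)$, giving weight zero to evaluations with $\hat t>2$. All
moments involved are then finite.

The regression is nondegenerate when $F=A-BK$ is invertible. Indeed, suppose that
$\zeta^\top X\zeta+a=0$ almost surely on $\{\hat t\le2\}$. The case $\hat t=0$
gives $a=0$ and $X_{uu}=0$. The case $\hat t=1$, where $x=z_0$, gives $X_{ux}=0$.
For $\hat t=2$ we have $x=Fz_0+z_1$, and
\[
 0=\E\big[(x^\top X_{xx}x)\,z_1z_0^\top\big]=2X_{xx}F,
\]
so $X=0$. We estimate both sides of the normal equations from $N$ evaluations of
each policy. If $N/\log(1/\delta)$ is large enough, then with probability at least
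$1-\delta$,
\begin{equation}\label{eq:h}
 h:=\max_i\|\hat H_i-H_i\|=\OO\big(\sqrt{\log(1/\delta)/N}\big).
\end{equation}

\emph{Part (a).} Run Algorithm~\ref{alg:main} on the $\hat H_i$, with the
following changes.
\begin{itemize}
 \item Replace $\range M$ by the invariant subspace of $\hat M$ for its $n$
 eigenvalues of largest modulus.
 \item Diagonalize the restricted pair, and order the columns of $W$ by matching
 its eigenvalues to the nearest entries of $\Lambda$.
 \item Choose $S$ to minimize $\|(L_S)_{ux}\|$. Keep the real parts of $G_S$ and
 of the diagonal blocks of $L_S$.
\end{itemize}
Assume (C1), as Proposition~\ref{prop:generic} allows. At the exact data, the
chosen eigenvalues of $M$ are separated from the others, and both pairs are
simple. By perturbation theory for isolated eigenvalues, the $2^n$ candidates
$(G_S,L_S)$ move by $\OO(h)$ for small $h$, up to relabeling. By
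Lemma~\ref{lem:invert}(a), the wrong candidates have residuals bounded away from
zero. The selected model is thus $(\pm G,L)+\OO(h)$. Lemma~\ref{lem:standard}
gives $\hat K=K^*+\OO(h)$, and~\eqref{eq:gap} bounds the excess cost by
$\OO(h^2)$. Together with~\eqref{eq:h}, this proves (a).

\emph{Part (b).} We add a one-step correction in the sense of Le
Cam~\cite[Section~5.7]{vdV}, using a variant of the estimate of~\cite{NOG}. Now
$h^4=\OO(\eps/\kappa^2)$. The recovered model supplies $\hat K=K^*+\OO(h)$ and
$\hat R=H^*_{uu}+\OO(h)$. Let $E_K=(H_K)_{uu}K-(H_K)_{ux}$. From an evaluation of
$\hat K$, form
\[
 X=-\frac{1_{\{\hat t=1\}}}{2\sigma\gamma(1-\gamma)}\,y\,\eta x^\top .
\]
On $\{\hat t=1\}$ we have $x\sim\D$. Hence~\eqref{eq:mean} gives
$\E X=E_{\hat K}$. By~\eqref{eq:mink} and $(a+b)^4\le8(a^4+b^4)$, we have
$\E\|X\|_F^2\le\xi(\hat K)$, which is at most $2\xi(K^*)$ for large $\kappa$.

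Let $\hat E$ be the resulting estimate of $E_{\hat K}$, and return
$K^+=\hat K-\hat R^{-1}\hat E$. By~\eqref{eq:gap}, $H_{\hat K}=H^*+\OO(h^2)$, so
$E_{\hat K}=H^*_{uu}(\hat K-K^*)+\OO(h^2)$. It follows that
\begin{equation}\label{eq:onestep}
 K^+-K^*=-\hat R^{-1}(\hat E-E_{\hat K})+\OO(h^2).
\end{equation}
Suppose both estimates meet their guarantees. For large $\kappa$, we then have
$\Cdyn(K^+)\le2\Cdyn(K^*)$ and
$\|(H^*_{uu})^{1/2}\hat R^{-1}\|^2\le2/\sigma_{\min}(R)$. Therefore
\begin{align*}
 \Cdyn(K^+)-\Cdyn(K^*)
 &\overset{\mathrm{(i)}}{\le}
 \frac{\Cdyn(K^+)}{\sigma_{\min}(Q)}\big\|(H^*_{uu})^{1/2}(K^+-K^*)\big\|_F^2\\
 &\overset{\mathrm{(ii)}}{\le}
 \frac{8\,\Cdyn(K^*)}{\sigma_{\min}(Q)\sigma_{\min}(R)}
 \|\hat E-E_{\hat K}\|_F^2+\OO(h^4)\\
 &\overset{\mathrm{(iii)}}{\le}\frac{16c}{c_0}\,\eps+\OO(\eps/\kappa^2),
\end{align*}
where (i) follows from~\eqref{eq:gap} and
$\sum_t\|F_K^t\|_F^2\le\tr P_K/\sigma_{\min}(Q)$, (ii) from~\eqref{eq:onestep},
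and (iii) from the guarantee for the median of means. Taking $c_0=32c$ and
$\kappa$ large proves (b).
\end{proof}

\end{document}
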